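# A Logarithm You Cannot Avoid: The Exact Regret of Semi-Bandits with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit with $d$ independent items, actions of at most $m$ items and minimum gap $\Delta$, the standard regret bounds exceed the lower bound $d\log T/\Delta$ by a factor of $\log m$ or more. We show that this factor is necessary once the available actions may change between rounds, and we find its exact value. As $d$ grows, the optimal coefficient of $\log T$ is asymptotic to $2\kappa_m d/\Delta$. The constant is explicit, with $\kappa_1=2$, $\kappa_2=\pi$ and $\kappa_m=\log m+\log\log m+2+o(1)$. The lower bound holds with two actions per round, even if the learner knows all action sets in advance, and the ESCB algorithm attains it. We also give an algorithm that needs only a linear maximization oracle. It makes the optimal number of mistakes, and its regret constant is $\kappa_m+o(1)$ as $m\to\infty$.

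## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly selects a set of at most $m$ out of $d$ items, observes their rewards and collects the sum. In applications the feasible sets often change: network links fail, products sell out, and workers come and go. This is known as the sleeping version of the problem (Kleinberg et al., 2010; Li, Liu and Ji, 2019; Huang et al., 2026).

Giving each item its usual upper confidence bound yields regret $O(dm\log T/\Delta)$ (Kveton et al., 2015). For independent items, the ESCB algorithm of Combes et al. (2015) uses one confidence width for the whole action. Degenne and Perchet (2016) showed that this replaces the factor $m$ by $\log^2m$, and left open whether their argument could be improved. Later counting arguments give $\log m$ (Perrault, 2022; Zhang and Combes, 2024). These counting arguments look only at the actions played, so they apply equally when the action sets change. The known lower bound, however, is only of order $d\log T/\Delta$.

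We close this gap for changing action sets. An action needs exploring only while its confidence width exceeds $\Delta$. Above that level, the width can be dominated by a sum of item bonuses that decay like $1/n$ in the sample count $n$ and then vanish. The total mass of such a bonus bounds the regret. We find the smallest possible mass, and then build a sequence of action sets on which every consistent learner pays it.

**Outline of Contributions.** Let $r\ge1$ be the largest root of $m\log r=(r-1)(r+m-1)/r$. Put $q=r+m-1$ and $p=q/r$, and define

$$
a_m=\frac{pq}{m},\qquad \kappa_m=\log r+2p\,\frac{\arctan\sqrt{p-1}}{\sqrt{p-1}},\qquad \kappa'_m=2+\log(pq).\tag{1}
$$

The fraction in $\kappa_m$ is read as $1$ when $p=1$. A *mistake* is a round in which a suboptimal action is played.

- Theorem 1 gives finite-time bounds for ESCB. The leading terms are $2\kappa_md\log T/\Delta$ for the regret and $2a_md\log T/\Delta^2$ for the number of mistakes. The action sets may be chosen adaptively.
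- Theorem 2 attains the constants $\kappa'_m$ and $a_m$ with $d+1$ linear maximizations per round. Neither algorithm knows $\Delta$ or $T$.
- Theorem 3 shows that a factor of order $\log m$ is necessary for every $d>m$.
- Theorem 4 shows that $\kappa_m$ and $a_m$ cannot be improved for any $m$.

**Limitation.** The constants match in the limit of large $T$ and then large $d$. For arbitrary $d>m$ the bounds match up to a universal factor. The regret constant $\kappa'_m$ of the oracle algorithm is slightly larger than $\kappa_m$ (Table 1). Our lower bounds use changing action sets in an essential way and make no claim about a fixed one.

**Takeaway for practitioners.** When availability changes, no tuning removes the factor $\log m$ in the worst case. Reaching it does not require a nonlinear index. Apart from two forced-sampling rules, it is enough to cap each item's usual bonus by a $1/n$ term scaled by that item's empirical gap.

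## 2 Formalism

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\theta(A)=\sum_{i\in A}\theta_i$ for a vector $\theta$ and a set $A$. Logarithms are natural. Throughout, $d\ge2$ and $1\le m\le d$.

### 2.1 Warm-up: Stochastic Semi-Bandits

In round $t$ the learner is shown a nonempty family $\mathcal A_t$ of nonempty subsets of $[d]$, each of size at most $m$. The family may depend on the past. The learner plays $A_t\in\mathcal A_t$ and observes $X_{t,i}$ for each $i\in A_t$. The rewards are independent across rounds and items, and $X_{t,i}$ is 1-subGaussian with mean $\theta_i$.

The gap of $A\in\mathcal A_t$ is $\Delta_t(A)=\max_{B\in\mathcal A_t}\theta(B)-\theta(A)$. The regret and the expected number of mistakes are

$$
R_T=\mathbb E\sum_{t\le T}\Delta_t(A_t),\qquad M_T=\mathbb E\sum_{t\le T}\mathbf 1\{\Delta_t(A_t)>0\}.
$$

Let $\Delta_{\max}$ be a deterministic bound on all gaps, such as $2m\|\theta\|_\infty$.

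### 2.2 Environment Class and Optimal Coefficient

The class $\mathcal E(d,m,\Delta)$ consists of the environments in which every positive gap is at least $\Delta$. Optimal actions need not be unique.

**Definition 1.** A policy is *consistent on* a deterministic sequence $(\mathcal A_t)$ if $R_T=o(T^c)$ for all $c>0$ and all unit-variance Gaussian rewards with means $\theta\in\mathbb R^d$. It is *consistent* if this holds on every sequence. The optimal coefficient is

$$
C(d,m,\Delta)=\inf_{\text{consistent policies}}\ \sup_{\mathcal E(d,m,\Delta)}\ \limsup_{T\to\infty}\frac{R_T}{\log T}.
$$

### 2.3 Upper Confidence Bounds

Let $N_i=N_i(t)$ be the number of observations of item $i$ before round $t$. Let $\hat\theta_i$ be their average, or $0$ if there are none. An item is *available* if it belongs to some action in $\mathcal A_t$. Define

$$
W_t(A)=\Big(\sum_{i\in A}\frac1{N_i(t)}\Big)^{1/2},\qquad D_t=d(2+\log t),\qquad \zeta_t=6m\log D_t,\qquad L_t=\log t+\zeta_t .
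$$

> **Algorithm 1 (ESCB).** If an available item has never been observed, play an action containing it. Otherwise play a maximizer of $\hat\theta(A)+\sqrt{2L_t}\,W_t(A)$ over $\mathcal A_t$.

The next algorithm has a linear index. It uses a bonus of order $\log t/(\Delta n)$, which Chen and Lu (2023) analyzed for single arms with known gaps. Here each item uses its own estimated gap.

> **Algorithm 2 (linear index).** For each available item $i$, let $A^{(i)}$ maximize $\hat\theta(A)$ among the actions containing $i$, and set $\hat\Delta_i=\max_{A\in\mathcal A_t}\hat\theta(A)-\hat\theta(A^{(i)})$. Use the first rule that applies.
>
> (a) If some available $i$ has $N_i<L_t^{1/2}$, play $A^{(i)}$.
>
> (b) If some available $i$ has $\hat\Delta_i\le L_t^{-1/8}$ and $N_i<L_t^{3/2}$, play $A^{(i)}$.
>
> (c) Play a maximizer of $\hat\theta(A)+b(A)$ over $\mathcal A_t$, where, with $1/0=\infty$,
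> $$b_i=\min\Big\{\sqrt{\frac{2L_t}{N_i}},\ \frac{2L_t}{\hat\Delta_iN_i}\Big\}.$$

One linear maximization, with a large constant added to $\hat\theta_i$, either finds $A^{(i)}$ or shows that $i$ is unavailable. The best empirical value is $\max_i\hat\theta(A^{(i)})$. A round therefore takes at most $d+1$ oracle calls.

## 3 Regret Analysis

Both upper bounds rest on a deterministic counting lemma. The results of this section are proved in Appendix C.

**Lemma 1.** Let $n_0>0$. Let $\mathcal T$ be a set of rounds in which all played items have been observed before and $n_0W_t(A_t)^2\ge1$. Then

$$
|\mathcal T|\le a_m\,d\,n_0,\qquad \sum_{t\in\mathcal T}\sqrt{n_0}\,W_t(A_t)\le\kappa_m\,d\,n_0 .
$$

### 3.1 Gap-dependent regret

**Theorem 1.** Let $\Gamma_T=2(\sqrt{L_T}+\sqrt{\zeta_T})^2+10$. In every environment of $\mathcal E(d,m,\Delta)$ and for every $T$, Algorithm 1 satisfies

$$
R_T\le\frac{\kappa_md\,\Gamma_T}{\Delta}+(d+1)\Delta_{\max},\qquad M_T\le\frac{a_md\,\Gamma_T}{\Delta^2}+d+1 .
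$$

**Remark 1.** We have $\Gamma_T=(2+o(1))\log T$. For any $\theta$ only finitely many gap values are possible, so the algorithm is consistent.

### 3.2 Regret with a linear oracle

**Theorem 2.** In every environment of $\mathcal E(d,m,\Delta)$, Algorithm 2 satisfies

$$
R_T\le\frac{2\kappa'_md}{\Delta}\log T+o(\log T),\qquad M_T\le\frac{2a_md}{\Delta^2}\log T+o(\log T).
$$

The remainders depend only on $T,d,m,\Delta$ and $\Delta_{\max}$.

## 4 Lower Bound Analysis

In this section all rewards are Gaussian with unit variance. Some items are designated *regular* and have mean $0$.

A *schedule* is a finite list of phases $k=1,\dots,P$. Phase $k$ offers two actions. One is a set $B_k$ of regular items. The other is an *anchor*, a set of non-regular items with total mean $g_k\Delta$, where $g_k\ge1$.

We turn a schedule into an infinite sequence by repeating it in blocks. Block $u$ runs through the phases in order and ends at time $T_u$, with $T_0=0$. Each of its phases lasts $\lceil\exp(u(1+T_{u-1}))\rceil$ rounds. The resulting environment lies in $\mathcal E(d,m,\Delta)$.

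Since $R_T\ge\Delta M_T$, the lower bounds below are trivial unless $M_T=O(\log T)$. We assume this from now on.

**Lemma 2.** For every policy consistent on this sequence there is $z\in[0,\infty)^P$ with

$$
\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac2\Delta\sum_kg_kz_k,\qquad \limsup_{T\to\infty}\frac{M_T}{\log T}\ge\frac2{\Delta^2}\sum_kz_k ,
$$

such that the counts $n_i(k)=\sum_{k'\le k:\ i\in B_{k'}}z_{k'}$ satisfy, for every $k$,

$$
\sum_{i\in B_k}n_i(k)\,w_i^2\ge1\qquad\text{whenever }w\ge0\text{ and }w(B_k)\ge g_k.\tag{2}
$$

The proof is a change of measure and is given in Appendix D.

### 4.1 A logarithm in every dimension

**Theorem 3.** For every $d>m$,
$$C(d,m,\Delta)\ge\frac{d-1}{\Delta}\sum_{j=1}^m\frac1j .$$

*Proof.* Use one anchor item of mean $\Delta$ and $d-1$ regular items. The schedule has stages $j=1,\dots,m$. Stage $j$ offers $\lfloor(d-1)/j\rfloor$ disjoint sets of $j$ regular items, one per phase.

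Let $Z_j$ be the sum of $z$ over stage $j$. The total of all counts after that stage is $Y_j=\sum_{j'\le j}j'Z_{j'}$. Taking $w_i=1/j$ in (2) gives $Y_j\ge j^2\lfloor(d-1)/j\rfloor\ge j(d-1)/2$. Summation by parts yields

$$
\sum_{j=1}^mZ_j=\sum_{j=1}^{m-1}\frac{Y_j}{j(j+1)}+\frac{Y_m}m\ge\frac{d-1}2\sum_{j=1}^m\frac1j .
$$

Now apply Lemma 2. ∎

### 4.2 The exact constant

The sharp bound comes from actions that mix old items with new ones. The construction is in Appendix D.

**Theorem 4.** Fix $m\ge1$, $\Delta>0$ and $\varepsilon>0$. For all $d\ge d_0(m,\varepsilon)$, there is an environment in $\mathcal E(d,m,\Delta)$ with the following properties. Its action sets are deterministic, and each consists of two actions of exactly $m$ items. Every policy consistent on this sequence satisfies

$$
\limsup_{T\to\infty}\frac{R_T}{\log T}\ge(1-\varepsilon)\frac{2\kappa_md}\Delta,\qquad \limsup_{T\to\infty}\frac{M_T}{\log T}\ge(1-\varepsilon)\frac{2a_md}{\Delta^2}.
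$$

Together with Theorem 1, this determines the optimal coefficient.

**Corollary 1.** For every $m\ge1$ and $\Delta>0$,
$$\lim_{d\to\infty}\frac{C(d,m,\Delta)}{d}=\frac{2\kappa_m}{\Delta}.$$

**Remark 2.** The policy in Theorem 4 may be designed for the given sequence, so knowing future action sets does not help. The construction also fits the narrower model in which the feasible family is fixed and only items fall asleep. Take the family to be the anchors together with all $m$-sets of regular items. In each round, keep awake one anchor and $m$ regular items.

## 5 Discussion

| $m$ | 1 | 2 | 3 | 10 | 100 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| Optimal mistakes, $a_m$ | 1 | 2 | 2.75 | 4.56 | 7.46 | $\log m+\log\log m+1+o(1)$ |
| Optimal regret, $\kappa_m$ | 2 | $\pi$ | 3.88 | 5.65 | 8.51 | $\log m+\log\log m+2+o(1)$ |
| Algorithm 2, $\kappa'_m$ | 2 | 3.39 | 4.11 | 5.82 | 8.61 | $\log m+\log\log m+2+o(1)$ |

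*Table 1: The constants in (1). The expansions are derived in Lemma B.3.*

**Why the order matters.** Suppose that (2) involved the final counts $n_i=n_i(P)$, so that exploration could be postponed. As in Kiefer and Wolfowitz (1960), maximize $\sum_i\log n_i-\sum_kg_k^2z_k$ over $z\ge0$, where $i$ ranges over the regular items that appear. At the maximum, $\sum_{i\in B_k}1/n_i\le g_k^2$, with equality whenever $z_k>0$. This implies the modified constraints by Cauchy–Schwarz. Multiplying by $z_k$ and summing gives $\sum_kg_k^2z_k\le d$. The logarithm therefore arises because each action must be ruled out while it is on offer.

**Harmonic means of p-values.** The number $a_m$ is also the factor by which the harmonic mean of $m$ arbitrarily dependent p-values must be multiplied to remain valid (Vovk and Wang, 2020). Both problems ask how to group uniformly spread numbers into $m$-tuples whose reciprocals have a large sum. In our case the numbers are sample counts, which are uniformly spread because an item passes through each count once.

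## Appendix A: Related Works

For a fixed action set and independent items, Degenne and Perchet (2016) prove an upper bound of order $d\log^2m\log T/\Delta$ and a lower bound with coefficient $2(d-m)/\Delta$. Cuvelier et al. (2020, 2021) give polynomial-time algorithms, including asymptotically optimal ones, for families that admit budgeted linear maximization. Zhang and Combes (2024) obtain a leading term $O(d\log m\log T/\Delta)$ by Thompson sampling with a linear oracle, assuming a fixed and unique optimal action. Liu et al. (2022) study how to remove the action size from the leading term, again for a fixed action set.

For changing action sets, Kleinberg et al. (2010) determine the gap-dependent regret for $m=1$ up to a constant factor. Recent work on sleeping and contextual semi-bandits concerns gap-free rates (Huang et al., 2026; Qin and Zhang, 2026). The closest precedent for our lower bounds is due to Li, Wang and Zhou (2019). They use changing action sets to show that the logarithm in the elliptical potential lemma appears in the minimax regret of linear bandits.

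Several of our tools are borrowed. The coupling in Lemma B.4 is that of Wang and Wang (2011), and the clipped functions $\rho_s$ are the dual functions of Embrechts and Puccetti (2006). The constant $a_m$ was computed by Vovk and Wang (2020). Charging regret to truncated item bonuses appears in Wang and Chen (2017). Lemma B.5 is a variant of the concentration bounds used for ESCB, and Lemma 2 follows the method of Lai and Robbins (1985). The main new step is to turn the coupling into a schedule on which the same bonus certifies a lower bound for every consistent policy.

## Appendix B: Technical Results

**Fact B.1** (Wang and Wang, 2011). Let a distribution on $[\alpha,\alpha']$ have a nonincreasing density and mean $\mu\ge\alpha+(\alpha'-\alpha)/m$. Then there are random variables $U_1,\dots,U_m$, each with this distribution, such that $U_1+\dots+U_m=m\mu$ almost surely.

**Fact B.2** (Bretagnolle–Huber inequality; Lattimore and Szepesvári, 2020, Theorem 14.2). For probability measures $\mathbb P,\mathbb P'$ and an event $E$,
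$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P')).$$

**Lemma B.3.** The root $r$ exists and $r\ge m-1$. If $m\le2$ then $p=q=m$, and if $m\ge3$ then $p<q$. In all cases

$$
\frac1p+\frac{m-1}q=1,\qquad q-p=m\log\frac qp .\tag{3}
$$

The expansions in Table 1 hold.

*Proof.* The function $(r-1)(r+m-1)/r-m\log r$ vanishes at $r=1$, tends to infinity, and has derivative $(r-1)(r-m+1)/r^2$. Its largest root is therefore $1$ if $m\le2$, and exceeds $m-1$ if $m\ge3$. The identities (3) follow from the definitions of $p$, $q$ and $r$.

We have $p=1+(m-1)/r\in[1,2]$, and (3) gives $r/m=\log r-1+(1+p)/m$. As $m\to\infty$, it follows that $r/m\sim\log r$. Hence $p\to1$ and $\log r=\log m+\log\log m+o(1)$. By (3), $a_m=p+\log r$. Also $\kappa'_m=2+\log r+2\log p$. The three expansions follow. ∎

For $v\in(0,\infty]^m$ write $S(v)=\sum_j1/v_j$. The next lemma constructs the item bonuses used in both the upper and the lower bound.

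**Lemma B.4.** There is a finite measure $\nu$ on a bounded subset of $(0,\infty)^m$, with absolutely continuous marginals and with $S\ge1$ almost everywhere, that has the following property. For each $\sigma>1$ there are functions $f_\sigma,F_\sigma:(0,\infty]\to[0,\infty)$ such that both pairs $(\phi,c)=(f_\sigma,1)$ and $(\phi,c)=(F_\sigma,\sqrt S)$ satisfy:

1. $\sum_j\phi(v_j)\ge c(v)$ whenever $S(v)\ge\sigma$.
2. $\sum_j\phi(v_j)\le c(v)$ for $\nu$-almost every $v$.
3. For some bounded measurable $\lambda\ge0$ and all $u$,
$$\phi(u)=\int\lambda(v)\sum_jv_j^{-2}\,\mathbf 1\{v_j\ge u\}\,d\nu(v).$$

In particular, $\phi$ is nonincreasing, $\phi(\infty)=0$, and $\int_0^\infty\phi=\int\lambda S\,d\nu$. Moreover, $\int_0^\infty f_\sigma\to a_m$ and $\int_0^\infty F_\sigma\to\kappa_m$ as $\sigma\downarrow1$.

*Proof.* **The measure.** Put $\ell=pq$ and $y(x)=\ell-(m-1)x$. By (3), $y(p)=q$. We take $\nu$ to be the sum of two parts.

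The *outer part* is the image of Lebesgue measure on $(0,p)$ under $x\mapsto(x,y(x),\dots,y(x))$. Its $m$ marginals add up to Lebesgue measure on $(0,p)\cup(q,\ell)$. Along this curve,

$$
S=\frac1x+\frac{m-1}{y(x)}=\frac{\ell}{x\,y(x)} .
$$

The derivative $-x^{-2}+(m-1)^2y(x)^{-2}$ is negative, because $y(x)/x>q/p\ge m-1$. So $S$ decreases from $\infty$ to $1$ along the curve.

The *inner part* is present only if $m\ge3$. If $V$ is uniform on $[p,q]$, then $1/V$ has a decreasing density on $[1/q,1/p]$. By (3), its mean is

$$
\frac{\log(q/p)}{q-p}=\frac1m=\frac1q+\frac1m\Big(\frac1p-\frac1q\Big).
$$

Fact B.1 gives a random vector whose coordinates are uniform on $[p,q]$ and for which $S=1$. The inner part is its law multiplied by $(q-p)/m=\log r$.

The marginals of $\nu$ thus add up to Lebesgue measure on $(0,\ell)$, and $\nu$ has mass $\ell/m=a_m$. Since $(m-1)/\ell=(p-1)/p^2$,

$$
\int\sqrt S\,d\nu=\log r+\int_0^p\frac{dx}{\sqrt{x\,(1-(p-1)x/p^2)}}=\kappa_m .\tag{4}
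$$

**Clipped $1/n$ bonuses.** For $s>1$, let $x_s\in(0,p)$ be the point of the curve at which $S=s$, and let $y_s=y(x_s)$. Define

$$
\rho_s(u)=\int_{x_s}^{y_s}w^{-2}\,\mathbf 1\{w\ge u\}\,dw=\min\Big\{\Big(\frac1u-\frac1{y_s}\Big)_+,\ \frac1{x_s}-\frac1{y_s}\Big\}.
$$

Then $\int_0^\infty\rho_s=\log(y_s/x_s)$. The cap $1/x_s-1/y_s$ is positive and equals $s-m/y_s$. A sum of capped nonnegative numbers is at least their capped sum, so for every $v$,

$$
\sum_j\rho_s(v_j)\ge\min\{S(v),s\}-\frac m{y_s}.\tag{5}
$$

Equality holds in (5) for $\nu$-almost every $v$. Indeed, if $S(v)\le s$, then all coordinates lie in $[x_s,y_s]$ and nothing is clipped. If $S(v)>s$, then the first coordinate is below $x_s$ and all others are above $y_s$.

The marginals of $\nu$ restricted to $\{S\le s\}$ add up to Lebesgue measure on $[x_s,y_s]$. Hence $\rho_s$ has the form in part 3, with $\lambda=\mathbf 1\{S\le s\}$.

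**The function $f_\sigma$.** Set $f_\sigma=\rho_\sigma/(\sigma-m/y_\sigma)$. Part 1 follows from (5), part 2 from its equality case, and part 3 from the preceding paragraph. As $\sigma\downarrow1$ we have $(x_\sigma,y_\sigma)\to(p,q)$, and

$$
\int_0^\infty f_\sigma=x_\sigma y_\sigma\,\frac{\log(y_\sigma/x_\sigma)}{y_\sigma-x_\sigma}\longrightarrow\frac{pq}m .
$$

The limit uses (3) when $m\ge3$, and $p=q=m$ when $m\le2$.

**The function $F_\sigma$.** Set

$$
h=\int_1^\infty\rho_s\,\frac{ds}{4s^{3/2}},\qquad \beta=\frac12+\int_1^\infty\frac m{y_s}\,\frac{ds}{4s^{3/2}},\qquad F_\sigma=h+\beta f_\sigma .
$$

For $S\ge1$ we have $\int_1^\infty\min\{S,s\}\,\frac{ds}{4s^{3/2}}=\sqrt S-\frac12$. Integrating (5) therefore gives

$$
\sum_jh(v_j)\ge\sqrt{S(v)}-\beta\qquad\text{whenever }S(v)\ge1,
$$

with equality $\nu$-almost everywhere. Parts 1 and 2 for $F_\sigma$ now follow from those for $f_\sigma$. Part 3 holds because $h$ has the required form with $\lambda=1/(2\sqrt S)$.

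Finally, $h$ vanishes beyond $\ell$. By (4), $\int_0^\infty h=\int\sum_jh(v_j)\,d\nu=\kappa_m-\beta a_m$. Hence $\int_0^\infty F_\sigma\to\kappa_m$. ∎

To control the noise, let $\xi_i=\hat\theta_i-\theta_i$ and $Q_t=\max_{|A|\le m}\sum_{i\in A}N_i(t)\,\xi_i(t)^2$. By Cauchy–Schwarz, every action whose items have all been observed satisfies

$$
|\hat\theta(A)-\theta(A)|\le\sqrt{Q_t}\;W_t(A).\tag{6}
$$

**Lemma B.5.** We have $L_t\le\frac54D_t^2$. Under any policy,

$$
\sum_{t\ge1}\mathbb P(Q_t\ge2L_t)\le1,\qquad \mathbb P\Big(\max_{t\le T}Q_t\ge2\zeta_T\Big)\le D_T^{-2}.
$$

*Proof.* The bound on $L_t$ follows from $D_t\ge4$, $\log t\le D_t/2$, $m\le D_t/2$ and $\log D_t\le D_t/e$.

For each fixed $\alpha\in\mathbb R^d$, the process $\exp\big(\sum_iN_i(\alpha_i\xi_i-\alpha_i^2/2)\big)$ is a nonnegative supermartingale starting at $1$.

Fix $0<z\le L_t$. Suppose that at some time up to $t$, a set $A$ of at most $m$ observed items has $\sum_{i\in A}N_i\xi_i^2\ge2z$. Choose $\gamma\in(0,1]$ with $\gamma^2\sum_{i\in A}N_i\xi_i^2=2z$. For $i\in A$, let $j_i=\lceil\log_4N_i\rceil$, and round $\gamma\xi_i$ toward zero to $\alpha_i=k_i2^{-j_i}$ with $k_i$ an integer. Set $\alpha_i=0$ outside $A$.

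Then $|k_i|\le3\sqrt z$, $N_i(\alpha_i-\gamma\xi_i)^2\le1$ and $\alpha_i\xi_i\ge\gamma\alpha_i\xi_i$. Consequently

$$
\sum_iN_i\Big(\alpha_i\xi_i-\frac{\alpha_i^2}2\Big)\ge\frac12\sum_{i\in A}N_i\big(\gamma^2\xi_i^2-(\alpha_i-\gamma\xi_i)^2\big)\ge z-\frac m2 .
$$

At most $\big(d(2+\log t)(1+6\sqrt z)\big)^m\le(8D_t^2)^m$ vectors $\alpha$ can arise. The maximal inequality for nonnegative supermartingales and a union bound give

$$
\mathbb P\Big(\max_{t'\le t}Q_{t'}\ge2z\Big)\le(8\sqrt e\,D_t^2)^me^{-z}\le D_t^{4m}e^{-z}.
$$

Taking $z=L_t$ gives at most $1/(tD_t^2)$, and these numbers sum to less than $1$. Taking $t=T$ and $z=\zeta_T$ gives the last claim. ∎

## Appendix C: Proofs in Section 3

**Proof of Lemma 1.** Fix $\sigma>1$. For $t\in\mathcal T$, let $v^t$ list the numbers $N_i(t)/(\sigma n_0)$ for $i\in A_t$, padded with $\infty$ to length $m$. Then $S(v^t)=\sigma n_0W_t(A_t)^2\ge\sigma$.

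An item is played at most once at each value of its counter. By part 1 of Lemma B.4 and the monotonicity of $\phi$,

$$
\sum_{t\in\mathcal T}c(v^t)\le d\sum_{n\ge1}\phi\Big(\frac n{\sigma n_0}\Big)\le\sigma\,d\,n_0\int_0^\infty\phi .
$$

Apply this to both pairs $(\phi,c)$ and let $\sigma\downarrow1$. ∎

Call round $t$ *good* if $Q_t<2L_t$. By Lemma B.5, the expected number of other rounds is at most $1$. Let $G$ be the event $\{\max_{t\le T}Q_t<2\zeta_T\}$.

**Proof of Theorem 1.** At most $d$ rounds are spent on unobserved items. In any other good round, (6) shows that the index of an optimal action is at least its mean. Applying (6) also to $A_t$ gives

$$
\Delta_t(A_t)\le\big(\sqrt{2L_t}+\sqrt{Q_t}\big)W_t(A_t)\le\sqrt\Gamma\;W_t(A_t),
$$

where $\Gamma=2(\sqrt{L_T}+\sqrt{\zeta_T})^2$ on $G$ and $\Gamma=8L_T$ off $G$.

Put $n_0=\Gamma/\Delta^2$. Each mistake among these rounds satisfies $1\le\Delta_t(A_t)/\Delta\le\sqrt{n_0}\,W_t(A_t)$. Apply Lemma 1 on each sample path. There are at most $a_md\Gamma/\Delta^2$ such mistakes, and their total regret is at most $\kappa_md\Gamma/\Delta$.

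Finally, Lemma B.5 gives $8L_T\,\mathbb P(G^c)\le10$, so $\mathbb E\Gamma\le\Gamma_T$. ∎

In Algorithm 2, the index of an optimal action may fall below its mean. The largest index nevertheless remains optimistic.

**Lemma C.1.** Suppose that rule (c) is used in a good round, and let $A^*$ be an optimal action of that round. Then $\hat\theta(A_t)+b(A_t)\ge\theta(A^*)$.

*Proof.* Let $\omega=\sqrt{2L_t}\,W_t(A^*)$, so that $\theta(A^*)\le\hat\theta(A^*)+\omega$ by (6). If some action has empirical value at least $\hat\theta(A^*)+\omega$, its index is already at least $\theta(A^*)$.

Otherwise $\hat\Delta_i<\omega$ for all $i\in A^*$. These items also satisfy $\sqrt{2L_t/N_i}\le\omega$. Hence $b_i\ge2L_t/(\omega N_i)$, and summing gives $b(A^*)\ge\omega$. So the index of $A^*$ is at least $\theta(A^*)$. ∎

**Proof of Theorem 2.** Constants may depend on $d,m,\Delta$ and $\Delta_{\max}$.

*Step 1: a crude bound.* Up to time $t$, rules (a) and (b) are used at most $d(L_t^{3/2}+1)$ times. In a good round under rule (c), Lemma C.1 and (6) give

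$$
\Delta_t(A_t)\le b(A_t)+\sqrt{2L_t}\,W_t(A_t)\le\sqrt{8mL_t}\;W_t(A_t).
$$

By Lemma 1, at most $8ma_mdL_t/\Delta^2$ such rounds up to time $t$ are mistakes. So on every sample path, the good rounds up to time $t$ contain $O(L_t^{3/2})$ mistakes.

The following rounds therefore contribute $o(\log T)$ to both $R_T$ and $M_T$:

- Rounds that are not good contribute $O(1)$.
- Good rounds with $L_t\le L_T^{1/2}$ contribute $O(L_T^{3/4})$.
- Good rounds on the event $G^c$ contribute $O(L_T^{3/2}D_T^{-2})=o(1)$.
- Rounds under rule (a) contribute $O(L_T^{1/2})$.

*Step 2: the remaining rounds.* Fix $\eta\in(0,1)$ and work on $G$. Consider a round $t\le T$ with $L_t>L_T^{1/2}$ in which rule (a) does not apply. Put $\epsilon_t=L_t^{-1/8}$.

By (6), every action in $\mathcal A_t$ is estimated to within $\sqrt{2m\zeta_T}\,L_t^{-1/4}$. Since $\zeta_T=O(\log\log T)$, for large $T$ this is at most $\epsilon_t/2$, and also $(2m+1)\epsilon_t\le\eta\Delta$. Every empirical gap is then within $\epsilon_t$ of the true gap.

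Under rule (b) the played action has gap at most $2\epsilon_t<\Delta$, so it is optimal.

Under rule (c) there are two kinds of items. If $\hat\Delta_i\le\epsilon_t$, then $N_i\ge L_t^{3/2}$, and so $b_i\le2\epsilon_t$. If $\hat\Delta_i>\epsilon_t$, then $A^{(i)}$ is suboptimal, and so $\hat\Delta_i\ge\Delta-\epsilon_t\ge(1-\eta)\Delta$. Moreover, $b(A_t)$ is at least the empirical gap of $A_t$, because $A_t$ maximizes the index and bonuses are nonnegative. A mistake therefore satisfies

$$
(1-\eta)\Delta_t(A_t)\le\Delta_t(A_t)-(2m+1)\epsilon_t\le\sum_{i\in A_t}\min\Big\{\sqrt{\frac{2L_T}{N_i}},\ \frac{2L_T}{(1-\eta)\Delta N_i}\Big\}.
$$

With $n_0=2L_T/((1-\eta)\Delta)^2$ and $\psi(u)=\min\{u^{-1/2},u^{-1}\}$, this reads

$$
1\le\frac{\Delta_t(A_t)}\Delta\le\sum_{i\in A_t}\psi(N_i/n_0).\tag{7}
$$

*Step 3: counting.* Let $\mathcal T$ be the set of these mistakes. Since $\psi(u)\le1/u$, Lemma 1 gives $|\mathcal T|\le a_mdn_0$. Recall that $\ell=pq=ma_m\ge1$. Substituting $\psi\le1/\ell+(\psi-1/\ell)_+$ in (7) gives

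$$
\sum_{t\in\mathcal T}\frac{\Delta_t(A_t)}\Delta\le\frac{m|\mathcal T|}\ell+dn_0\int_0^\ell\Big(\psi(u)-\frac1\ell\Big)du\le dn_0\,(2+\log\ell)=\kappa'_m\,d\,n_0 .
$$

Since $L_T\sim\log T$ and $\eta$ is arbitrary, both claims follow. ∎

## Appendix D: Proofs in Section 4

**Proof of Lemma 2.** By construction $T_{u-1}=o(\log T_u)$, and each phase of block $u$ lasts at least $T_u/(2P)$ rounds.

Let $z^u_k$ be the expected number of plays of $B_k$ in phase $k$ of block $u$, multiplied by $\Delta^2/(2\log T_u)$. Since $M_T=O(\log T)$, the vectors $z^u$ are bounded. Pass to a subsequence along which they converge to some $z$. The two inequalities for the upper limits are then immediate.

To prove (2), fix $k$ and a vector $w\ge0$ supported on $B_k$ with $w(B_k)>g_k$. Let $\theta'=\theta+\Delta w$. In phase $k$, the anchor is strictly better under $\theta$ and $B_k$ is strictly better under $\theta'$.

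Let $E$ be the event that $B_k$ is played in at least half of the rounds of phase $k$ of block $u$. On $E$ the learner loses a fixed positive multiple of $T_u$ under $\theta$. On $E^c$ the same is true under $\theta'$. Consistency gives

$$
\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\le T_u^{-1+o(1)}.
$$

By Fact B.2, the divergence between the two laws of the history up to the end of that phase is at least $(1-o(1))\log T_u$.

By the chain rule, this divergence equals $\frac{\Delta^2}2\sum_{i\in B_k}w_i^2\,\mathbb E_\theta N_i$, with counts taken at the end of the phase. Earlier blocks add at most $T_{u-1}$ to each count. Along the subsequence, the divergence is therefore

$$
\Big(\sum_{i\in B_k}n_i(k)\,w_i^2+o(1)\Big)\log T_u .
$$

This proves (2) when $w(B_k)>g_k$. The case $w(B_k)=g_k$ follows by continuity. ∎

**Proof of Theorem 4.** Fix $\sigma>1$ and $\eta>0$. We treat both triples $(\phi,c,\lambda)$ of Lemma B.4 with a single schedule.

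*Step 1: discretizing $\nu$.* Choose $s_0$ so large that the restriction $\nu'$ of $\nu$ to $\{S\le s_0\}$ has mass $a'>0$ and satisfies $\int\lambda S\,d\nu'>\int_0^\infty\phi-\eta$ for both triples. Under $\nu'$, all coordinates are at least $1/s_0$.

Draw $v^1,\dots,v^K$ independently from $\nu'/a'$, and put

$$
\lambda_k=\frac{a'\lambda(v^k)}K,\qquad \hat\phi(u)=\sum_{k=1}^K\sum_{j=1}^m\frac{\lambda_k}{(v^k_j)^2}\,\mathbf 1\{v^k_j\ge u\}.
$$

By the law of large numbers, $\hat\phi(u)$ converges almost surely, as $K\to\infty$, to the integral in part 3 of Lemma B.4 with $\nu'$ in place of $\nu$. This limit is continuous and at most $\phi$. The functions are monotone and vary only on a fixed compact interval, so the convergence is uniform in $u$. Likewise, $\sum_k\lambda_kS(v^k)\to\int\lambda S\,d\nu'$.

Combine this with part 2 of Lemma B.4 and with $c\ge1$. We can then fix $K$ and a sample with all $S(v^k)\ge1$ such that, for both triples,

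$$
\sum_{j}\hat\phi(v^k_j)\le(1+\eta)\,c(v^k)\ \text{ for all }k,\qquad \sum_k\lambda_kS(v^k)\ge\int_0^\infty\phi-\eta .\tag{8}
$$

None of these choices depends on $d$ or $\Delta$.

*Step 2: the schedule.* Call each pair $(k,j)\in[K]\times[m]$ a *slot*, and call $v^k_j$ its *level*. There are $J=Km$ slots. Give them distinct ranks $\mathrm{rk}(k,j)\in[J]$ in nondecreasing order of level.

Let $d>2J$, and let items $1,\dots,d-J$ be regular. Divide the other $J$ items into $K$ anchors of size $m$. Give anchor $k$ total mean $g_k\Delta$, where $g_k=\sqrt{S(v^k)}\ge1$.

The phases are the pairs $(\tau,k)$ with $J<\tau\le d-J$ and $k\in[K]$, in lexicographic order. Phase $(\tau,k)$ offers anchor $k$ and the set

$$
B_{\tau,k}=\{\tau-\mathrm{rk}(k,j):\ j\in[m]\},
$$

which consists of $m$ distinct regular items. We say that item $\tau-\mathrm{rk}(k,j)$ *occupies* slot $(k,j)$ in this phase.

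For a given $\tau$, item $i$ can occupy only the slot of rank $\tau-i$. So over the whole schedule, an item occupies each slot at most once, and the levels of its successive slots never decrease.

*Step 3: adding the constraints.* Take $z$ from Lemma 2. In phase $(\tau,k)$, give the item in slot $(k,j)$ the weight $1/(g_kv^k_j)$. These weights sum to $g_k$, so (2) yields

$$
\sum_{j=1}^m\frac{n_{\tau-\mathrm{rk}(k,j)}(\tau,k)}{(v^k_j)^2}\ge S(v^k).
$$

Multiply by $\lambda_k$ and sum over all phases. By (8), the right side is at least $(d-2J)\big(\int_0^\infty\phi-\eta\big)$.

The left side is linear in $z$. The variable $z_{\tau,k}$ enters the count of each item of $B_{\tau,k}$ in phase $(\tau,k)$ and in all later phases. Consider the item in slot $(k,j)$. From this phase on, it occupies distinct slots of level at least $v^k_j$. It therefore contributes at most $\hat\phi(v^k_j)$ to the coefficient of $z_{\tau,k}$. By (8), that coefficient is at most $(1+\eta)c(v^k)$. Hence

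$$
\sum_{\tau,k}c(v^k)\,z_{\tau,k}\ge\frac{d-2J}{1+\eta}\Big(\int_0^\infty\phi-\eta\Big).
$$

For $\phi=f_\sigma$ the left side is $\sum z_{\tau,k}$, and for $\phi=F_\sigma$ it is $\sum g_kz_{\tau,k}$. Choose $\sigma$ close to $1$ and $\eta$ small, and then take $d$ large. By Lemma B.4, the two sums are at least $(1-\varepsilon)a_md$ and $(1-\varepsilon)\kappa_md$, respectively. Lemma 2 completes the proof. ∎
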